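# The Limits of Offline Caching for Layered Data Objects

Claude

*Autonomous unpublished manuscript*

An object stored in layers serves a request for its $v$th version only when its first $v$ layers are all cached. Policies for such objects are judged against the best schedule that knows all future requests. Bari, de Veciana and Kesidis use Layered Belady in this role and state that it is optimal when layers have equal size. We show that it is not: with $V$ equal layers its hit rate can approach $1/(V+1)$ while $V/(V+1)$ is asymptotically achievable.

We then determine how well the minimum number of misses can be approximated, for a cache that starts empty, stores each requested version, never prefetches, and holds a layer only together with those below it. Suppose the algorithm has spare room for $L\ge 0$ objects of the largest size. Unless P = NP, the best polynomial-time ratio for arbitrary layer sizes is
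$$\frac{\lambda}{1-e^{-\lambda}},\qquad \lambda=\frac{\ln V\pm O\big(\ln((L+2)\ln 3V)\big)}{L+1},$$
where the lower bound applies when its numerator is positive. Without spare room the threshold is $\ln V\pm O(\ln\ln V)$. It remains $(1+o(1))\ln V$ for equal layers when $V$ is part of the input. For a cache that holds $N$ objects of the largest size, we also compute the optimal hit rate of any trace to within $O(\sqrt{\ln(2VN)/N})$.

## 1 INTRODUCTION

***Layered objects.*** Scalable video, zoomable maps, progressive meshes and some neural network models are stored as a base layer followed by refinements. Several versions of an object can then share memory. Bari, de Veciana and Kesidis [1] adapted LRU, LFU and Belady's rule to this setting and studied how the hit rate depends on the number, sizes and popularities of layers.

***The need for a benchmark.*** A low hit rate may be due to the policy, or to the workload and its representation. The offline optimum separates these explanations. For objects of equal size without layers, it is attained by evicting the object needed farthest in the future [7]. The layered form of this rule, LBelady, is the benchmark for equal layers in [1, Section 2.7.4].

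***What layers change.*** A miss counts once however many layers it fetches. Evicting an object costs one miss if its top version is requested next, and $V$ misses if its versions are requested in increasing order. Moreover, the base cannot be evicted while a refinement stays. Once the refinements have been given up, however, the base can be evicted repeatedly at one miss each time. Choosing the objects that pay this entry fee is a covering problem. We show that this problem governs the complexity of offline layered caching.

### 1.1 Related work

***Offline caching with variable sizes.*** When versions are stored independently, as in the multiple representations of [1], each is an ordinary object. Minimizing misses is then NP-hard even for sizes in $\{1,2,3\}$ [17], and has a 4-approximation [5]. Albers, Arora and Khanna [2] obtain ratio $1+\varepsilon$ with spare room for a number of largest objects that depends only on $\varepsilon$. Berger, Beckmann and Harchol-Balter [8] give a flow relaxation that is asymptotically exact under independence assumptions. Our basic linear program extends these interval formulations to layers.

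***Caching with dependencies.*** Online caching under tree or acyclic dependencies is studied in [9, 14], with a charge for each fetched item. For prefix trees with equal blocks and a unit charge per block, Zhang [23] shows that a farthest-in-future rule is optimal. For $V$ equal layers this gives a $V$-approximation to the number of misses. A single charge for several fetched items appears in file-bundle caching [20] and block-aware caching [13], which impose no dependencies on the cache contents. We know of no earlier guarantee sublinear in $V$ for the layered problem, and of no hardness factor that grows with $V$.

***Covering problems.*** Our algorithm uses knapsack-cover inequalities [10], applied to caching in [4], and randomized rounding with repair, as in [11]. Our hardness proof follows Feige's framework [16], its bounded-size form [22], and its agreement formulation [19]. Gadgets that cover each element several times appear in [6]. The function $\lambda/(1-e^{-\lambda})$ occurs in a hardness bound of Chen, Harris and Srinivasan [12] for covering integer programs. Their $\lambda$ is determined by column sums and the smallest requirement, while ours is determined by the number of layers and the spare capacity. We analyze our gadget with the exponential martingale of ruin theory [3].

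### 1.2 Paper contributions and organization

Our main contribution is a pair of bounds on the tradeoff among layers, spare capacity and misses, which match up to the error term displayed above. The algorithm is deterministic, and its ratio does not depend on the trace length, the catalog or the layer sizes. The hardness holds for fixed $V$ and $L$, provided $V$ is large enough relative to $L$. We also show that LBelady can lose a factor $V$ in arbitrarily large caches, and we give a replacement whose hit rate is near optimal in large caches.

Section 2 gives the model, the policy and the main theorems. Section 3 derives their consequences for benchmarking, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for data objects and requests

Each object $d$ has layers $(d,1),\dots,(d,V)$ with positive integer sizes $\delta(d,l)$. A *trace* is an arbitrary sequence of requests $(d_j,v_j)$, $j=1,\dots,n$. Request $j$ needs the set of layers $R_j=\{(d_j,l):l\le v_j\}$, of total size $s_j$. Let $S=\max_j s_j$.

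### 2.2 Model for cache

A *schedule* of capacity $B\ge S$ is a sequence $X_0=\emptyset,X_1,\dots,X_n$ of sets of layers, each of total size at most $B$, with
$$R_j\subseteq X_j\subseteq X_{j-1}\cup R_j .$$
As in [1], each $X_j$ must have the *prefix property*: if it contains $(d,l+1)$, it contains $(d,l)$.

### 2.3 Performance metric

Request $j$ is a *hit* if $R_j\subseteq X_{j-1}$, and a *miss* otherwise. The hit rate is the fraction of requests that are hits. Let $\mathrm{OPT}(B)$ be the minimum number of misses at capacity $B$. For an integer $L\ge0$, an algorithm has *ratio $\alpha$ with $L$ spare objects* if it returns a schedule of capacity $B+LS$ with at most $\alpha\,\mathrm{OPT}(B)$ misses.

### 2.4 Offline layered caching policies

*2.4.1 Layered Belady (LBelady).* On a miss at $j$, this policy evicts layers outside $R_j$ until $R_j$ fits. The layer needed farthest in the future goes first. Ties within an object go to the higher layer.

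*2.4.2 Policies specified by a plan.* Call request $j$ *compulsory* if no earlier request contains $(d_j,v_j)$. Let $j^+$ be the first later request for a strictly higher version of $d_j$, if there is one. A *plan* is a set $M$ of requests that contains all compulsory requests and is closed under $j\mapsto j^+$.

A layer is *reserved for $j$ at time $t$* if $i<t<j$, where $i$ and $j$ are consecutive requests containing that layer. Let $f_j(t)$ be the total size reserved for $j$ at $t$. The *load* of a plan is
$$\ell(M,t)=s_t+\sum_{j\notin M}f_j(t).$$
Lemma 6 shows that $\mathrm{OPT}(B)$ is the least size of a plan whose load never exceeds $B$.

*2.4.3 Layered LP rounding.* A *fractional plan* is a vector $y\in[0,1]^n$ with $y_j=1$ for compulsory $j$ and $y_j\le y_{j^+}$ whenever $j^+$ exists. Write $|y|=\sum_jy_j$. The basic relaxation, over fractional plans, is
$$\mathrm{LP}(B)=\min\Big\{|y| : s_t+\sum_j f_j(t)(1-y_j)\le B\ \text{ for all }t\Big\}.\tag{1}$$

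Our policy strengthens (1), scales up a solution, and rounds it with one threshold per object. It then repairs the places where too little memory was freed. Two facts keep the repair cheap. Occupancy rises only at misses, so the number of times that need checking is proportional to $|y|$. Also, freeing memory from one object at one time takes at most $V$ additional misses. Appendices A.2 and A.3 give the details.

### 2.5 The approximation threshold

For $\lambda>0$, define
$$\psi(\lambda)=\frac{\lambda}{1-e^{-\lambda}},\qquad\text{and let}\qquad \eta=\ln\big((L+2)\ln 3V\big).$$

**Theorem 1 (Achievable ratio).** *There is a deterministic polynomial-time algorithm that, for all $V\ge1$, $L\ge0$ and arbitrary layer sizes, has ratio*
$$\psi\Big(\frac{\ln V+43\eta}{L+1}\Big)$$
*with $L$ spare objects.*

*Proof.* See Appendices A.1–A.3. □

**Theorem 2 (Matching hardness).** *There is an absolute constant $C$ such that, for all fixed $V$ and $L$ with $\ln V>C\eta$, it is NP-hard to achieve ratio*
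$$\psi\Big(\frac{\ln V-C\eta}{L+1}\Big)$$
*with $L$ spare objects. This holds even if every object consists of $V-1$ unit layers above a base layer of a common, polynomially bounded size.*

*Proof.* See Appendices A.5–A.7. □

Equal layers do not remove the logarithm.

**Theorem 3 (Equal layers).** *Fix $L\ge0$ and $\varepsilon\in(0,1)$. Let all layers have size one, and let $V$ be part of the input. Unless P = NP, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln V/(L+1)$ with $L$ spare objects for all sufficiently large $V$.*

*Proof.* See Appendix A.7. □

## 3 CONSEQUENCES FOR BENCHMARKING

### 3.1 How far from optimal is LBelady?

**Setting.** Fix $g\ge1$. There are $2g+1$ objects with $V$ unit layers, and $B=(g+1)V$. The trace consists of steps, and step $i$ addresses object $i\bmod(2g+1)$. Each of the first $2g+1$ steps is one request for version $V$. The remaining steps form blocks of $g$ steps. In odd blocks a step is one request for version $V$. In even blocks it is $V$ requests, for versions $1,\dots,V$ in order.

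**Proposition 4.** *As the number of blocks grows, the hit rate of LBelady tends to $1/(V+1)$, while that of another schedule of capacity $B$ tends to $V/(V+1)$.*

*Proof.* Call the cache *aligned at $i$* if after step $i$ it holds, in full, the objects of steps $i,\dots,i+g$. The next $g$ steps then consist of hits. Suppose each of the following $g$ steps replaces the object of the preceding step. All requests in those steps miss, and the cache ends aligned at $i+2g$.

LBelady follows this rule, except possibly in the last $2g+1$ steps, because the preceding object is the one needed last. It is aligned at $2g+1$. It therefore hits in odd blocks and misses in even blocks.

Another schedule keeps the objects of steps $g+1,\dots,2g$ and uses the remaining $V$ units for all other requests through step $3g+1$. It is then aligned at $3g+1$. Following the same rule, it hits in even blocks and misses in odd blocks. Odd blocks have $g$ requests and even blocks have $gV$. □

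**Results discussion.** Three objects with two layers already give hit rates of $1/3$ and $2/3$. The gap persists for arbitrarily large $g$. The two schedules fetch layers at the same long-run rate, but LBelady spreads them over $V$ times as many requests.

### 3.2 How much spare capacity does layering require?

**Setting.** Assume P ≠ NP, allow arbitrary layer sizes, and let $V\to\infty$.

**Results discussion.** Since $\lambda\le\psi(\lambda)\le1+\lambda$, the best ratio for fixed $L$ is
$$\frac{\ln V}{L+1}\pm O(\ln\ln V).$$
Thus one spare object halves the threshold. For a fixed target ratio $\alpha>1$, the necessary and sufficient number of spare objects is
$$(1+o(1))\,\frac{\ln V}{\psi^{-1}(\alpha)},$$
and $\psi^{-1}(1+\varepsilon)\sim2\varepsilon$ as $\varepsilon\to0$. Independently stored versions admit ratio 4 without spare capacity for every $V$ [5]. Layered representations are therefore strictly harder to schedule near optimally.

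### 3.3 Can the optimal hit rate of a large cache be computed?

**Setting.** Let $N=B/S$, and allow no spare capacity.

**Corollary 5.** *For every trace one can compute in polynomial time a schedule of capacity $B$ whose hit rate is at least*
$$1-\frac{\mathrm{LP}(B)}{n}-O\Big(\sqrt{\frac{\ln(2VN)}{N}}\Big).$$
*No schedule of capacity $B$ has hit rate above $1-\mathrm{LP}(B)/n$.*

*Proof.* See Appendix A.4. □

**Results discussion.** The program (1) has $n$ variables and $O(n)$ constraints. It gives the optimal hit rate up to a vanishing error whenever $N/\ln(2V)\to\infty$, with no assumption on the requests.

## 4 CONCLUSION

The approximability of offline layered caching is governed by $\ln V/(L+1)$, through the function $\psi$. Farthest-in-future eviction can be a poor benchmark at any cache size, whereas (1) is accurate for large caches. Our constants are not optimized, and Theorem 2 does not cover small $V$. The exact ratios for two or three layers remain open, as does the benchmark for caches that mix layered and independent versions.

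## APPENDIX

Throughout, $\gamma=1/(L+1)$. Note that $\eta\ge3/4$. From $\psi(\lambda)=\frac\lambda2+\frac\lambda2\coth\frac\lambda2$ we have
$$\psi(0^+)=1,\qquad \tfrac12\le\psi'\le1,\qquad \lambda\le\psi(\lambda)\le1+\lambda .$$

### A.1 Plans and schedules

The *chain* of object $d$ at time $t$ is the sequence $j,j^+,j^{++},\dots$, where $j$ is the first request for $d$ after $t$. It is empty if there is no such request.

**Lemma 6.**

(a) *The misses of a schedule of capacity $B$ form a plan with load at most $B$.*

(b) *A plan $M$ with load at most $B$ yields a schedule of capacity $B$ whose misses lie in $M$.*

(c) *The function $f_j(t)$ is nondecreasing on $t<j$. If $M$ is a plan and $t\notin M$, then $\ell(M,t)\le\ell(M,t-1)$.*

(d) *The chain of $d$ at $t$ has at most $V$ members and contains every request $j$ for $d$ with $f_j(t)>0$. These values sum to at most $S$. Every plan meets the chain in a suffix.*

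*Proof.* (a) Compulsory requests miss. After a miss at $j$, the prefix property implies that no layer of $d_j$ above $v_j$ is cached. None can enter before $j^+$, so $j^+$ misses. A layer reserved at $t$ for a hit must belong to $X_t$, since it cannot be fetched in between. These layers are distinct from one another and from those of $R_t$.

(b) Let $X_t$ consist of $R_t$ and the layers reserved at $t$ for requests outside $M$. Its size is $\ell(M,t)$. A layer reserved for $j$ at $t$ is either in $R_{t-1}$ or reserved for $j$ at $t-1$, so $X_t\subseteq X_{t-1}\cup R_t$. If $j\notin M$, every layer of $R_j$ was requested earlier, and hence $R_j\subseteq X_{j-1}$.

For the prefix property, suppose $(d,l+1)\in X_t$ and $(d,l)\notin R_t$. Then $(d,l+1)$ is reserved for some $j\notin M$, and $(d,l)$ is reserved for some $i\le j$. If $i<j$, then $v_i=l$ and $i^+=j$. In either case $i\notin M$, so $(d,l)\in X_t$.

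(c) A layer reserved for $j$ stays reserved until $j$. If $t\notin M$, the schedule in (b) has $X_t\subseteq X_{t-1}$.

(d) Versions strictly increase along the chain. If $f_j(t)>0$, then $j$ is the first request after $t$ to contain some layer, so it lies on the chain. The reserved layers of $d$ are distinct and belong to its highest requested version. The last assertion follows from closure. □

### A.2 The strengthened relaxation

Fix a plan $A$ and a time $t$ with
$$Q:=\ell(A,t)-B-LS>0,\qquad\text{and put}\qquad r=\min(Q,S).$$
For each chain $j_1<\dots<j_h$ at $t$, let $F_i$ be the sum of $f_j(t)$ over $j\in\{j_i,\dots,j_h\}\setminus A$, with $F_{h+1}=0$. Set
$$\kappa_{j_i}=\min(r,F_i)-\min(r,F_{i+1}),$$
and set $\kappa_j=0$ off the chains. These coefficients are nonnegative and vanish on $A$.

For a plan $M$, let $G_d(M)$ be the sum of $f_j(t)$ over the requests $j\in M\setminus A$ for $d$. Lemma 6(d) gives $G_d(M)\le S$ and
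$$\sum_{j\in M:\,d_j=d}\kappa_j=\min(r,G_d(M)).\tag{2}$$
The *cover inequality* for $(A,t)$ is
$$\sum_j\kappa_jy_j\ge Q+Lr.\tag{3}$$

**Lemma 7.** *Given a rational $\alpha>1$, one can find in polynomial time a fractional plan $y$ with $|y|\le\mathrm{OPT}(B)$ that satisfies all cover inequalities for the plan $A(y)=\{j:\alpha y_j\ge1\}$.*

*Proof.* We first show that the indicator of any plan $M$ with load at most $B$ satisfies every inequality (3). We have
$$\sum_dG_d(M)\ge\ell(A,t)-\ell(M,t)\ge Q+LS.$$
If $r=S$, truncation at $r$ changes nothing. Otherwise $r=Q$. If more than $L$ objects have $G_d(M)\ge r$, the truncated sum is at least $(L+1)r=Q+Lr$. If at most $L$ do, truncation loses at most $L(S-r)$, which again leaves $Q+Lr$.

Now proceed as in [10]. For $\omega=1,2,\dots,n$, run the ellipsoid method [18] on the polytope of fractional plans with $|y|\le\omega$ that satisfy all cover inequalities. At a query point $y$, check the explicit constraints and then the at most $n$ inequalities for $A(y)$. Return a violated constraint if one is found. Otherwise stop and output $y$.

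All coefficients have polynomial length, so each run takes polynomial time. It either outputs a point or proves the polytope empty. The polytope is nonempty for $\omega=\mathrm{OPT}(B)$. □

### A.3 Proof of Theorem 1

***Parameters.*** Choose $\Lambda\in[\ln V+40\eta,\ \ln V+40\eta+1]$ so that $\alpha=\psi(\gamma\Lambda)$ is an integer multiple of $\gamma/4$. This is possible because $\psi'\ge1/2$. Set
$$b=\min\{\alpha,\lceil\ln(\alpha/\gamma)\rceil+2\},\qquad m_k=\alpha/\gamma-1+(k-2)b\quad(k\ge1).$$
For the analysis, define $u$ by $\psi(u+\gamma)=b$, and put
$$c=1-e^{-u},\qquad p_k=e^{u(k-1)-cm_k}.$$

We claim that $u\ge\gamma$ and $c\alpha/\gamma\ge\Lambda-1$. If $b=\alpha$, then $u=\gamma(\Lambda-1)$ and $c\alpha\ge c\psi(u)=u$. Otherwise $u\ge b-2=\lceil\ln(\alpha/\gamma)\rceil\ge1$, so $c\alpha/\gamma\ge\alpha/\gamma-1\ge\Lambda-1$.

It follows that $c\ge\gamma/2$ and $cb-u=c(\psi(u+\gamma)-\psi(u))\ge\gamma^2/4$. Hence
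$$p_k=\exp\big(-c\alpha/\gamma+c(1+b)-(k-1)(cb-u)\big)\le e^5\frac\alpha\gamma\, e^{-\Lambda}e^{-(k-1)\gamma^2/4}.$$
Using $\sum_kke^{-(k-1)\gamma^2/4}\le64\gamma^{-4}$, $\alpha\le41e^\eta$ and $1/\gamma\le e^\eta$, we obtain
$$\alpha V\sum_kkp_k\le\gamma\cdot64e^5\,41^2e^{-32\eta}\le\gamma/2.\tag{4}$$
In particular $p_k<1$. Since $u\ge c$, this implies $m_k>k-1$.

**Lemma 8.** *For this $\alpha$, let $y$ be a fractional plan satisfying all cover inequalities for $A=A(y)$. One can compute deterministically in polynomial time a plan with load at most $B+LS$ and size at most $(\alpha+\gamma/2)|y|$.*

*Proof.* ***Sampling.*** Draw independent uniform thresholds $\theta_d\in(0,1]$, and let
$$M^0=\{j:\alpha y_j\ge\theta_{d_j}\}.$$
This is a plan containing $A$, and $\mathbb E|M^0|\le\alpha|y|$.

***Windows.*** Partition the trace into windows, starting a new one at each $j$ where $\lfloor\alpha\sum_{i\le j}y_i\rfloor$ increases. Request 1 is compulsory and starts a window. There are at most $\alpha|y|$ windows, and each window $[a,a']$ satisfies
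$$\sum_{a<j\le a'}\alpha y_j<1.\tag{5}$$
Thus $A$ has no member in $(a,a']$, and Lemma 6(c) gives $\ell(A,t)\le\ell(A,a)$ throughout the window. If $\ell(A,a)\le B+LS$, every plan containing $A$ fits there.

Otherwise take $Q,r,\kappa$ for the pair $(A,a)$. Let $W_d(\theta)$ consist of the requests $j$ on the chain of $d$ at $a$ with $\alpha y_j\ge\theta$. It is a suffix of that chain. Define $z_d(\theta)=0$ if some request $j\in(a,a']$ for $d$ has $\alpha y_j\ge\theta$, and otherwise
$$z_d(\theta)=\sum_{j\in W_d(\theta)}\kappa_j=\min\Big(r,\sum_{j\in W_d(\theta)\setminus A}f_j(a)\Big).$$
If $z_d(\theta)>0$, all of $W_d(\theta)$ lies after $a'$. Lemma 6(c) therefore gives
$$\sum_{j\in W_d(\theta)\setminus A}f_j(t)\ge z_d(\theta)\qquad(a\le t\le a').\tag{6}$$
Each $j\notin A$ is sampled with probability exactly $\alpha y_j$. By (5), the expected number of objects with a sampled request in $(a,a']$ is less than one. So (3) gives
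$$\sum_d\mathbb E\,z_d(\theta_d)\ge\alpha(Q+Lr)-r.\tag{7}$$

***Repair.*** For $0<x\le r$, let $\mu(x)=\sum_d\mathbb P(z_d(\theta_d)\ge x)$. This is a nonincreasing, left-continuous step function. For every $k$ for which it exists, let $x_k$ be the largest $x$ with $\mu(x)\ge m_k$.

Say that *test $k$ fails* in this window if the number $Y$ of objects with $z_d(\theta_d)\ge x_k$ is less than $k$. By independence,
$$\mathbb P(Y\le k-1)\le e^{u(k-1)}\mathbb Ee^{-uY}\le e^{u(k-1)-c\mu(x_k)}\le p_k.$$
Since $\mu(x_k)>k-1$, at least $k$ objects have some $\theta$ with $z_d(\theta)\ge x_k$. If the test fails, add the corresponding sets $W_d(\theta)$ for $k$ such objects. This adds at most $kV$ requests and preserves closure. Let $M$ be the plan after all repairs in all windows.

***Feasibility.*** In a given window, let $z_d^*$ be the largest $z_d(\theta)$ with $W_d(\theta)\subseteq M$. Fix $x\in(0,r]$. Let $k$ be the largest index with $m_k\le\mu(x)$, or $0$ if there is none. Whether test $k$ passed or was repaired, at least $k$ objects have $z_d^*\ge x$. Moreover $\mu(x)<m_1+kb$. Integrating over $x$ and using (7),
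$$\sum_dz_d^*\ge\int_0^r\frac{\mu(x)-m_1}{b}\,dx\ge\frac{\alpha(Q+Lr)-r-m_1r}{b}=r+\frac\alpha b(Q-r)\ge Q.$$
By (6), $\ell(M,t)\le\ell(A,a)-Q=B+LS$ throughout the window.

***Cost.*** The size of $M$ is at most
$$\Phi=|M^0|+V\sum_{\text{windows}}\ \sum_k k\,\mathbf 1\{\text{test }k\text{ fails}\}.$$
By (4), $\mathbb E\Phi\le(\alpha+\gamma/2)|y|$.

Each threshold has at most $n+1$ distinguishable ranges, and each window has at most $n$ tests. Given some of the thresholds, the failure probability of a test is a tail probability for independent Bernoulli variables with rational parameters. Dynamic programming computes it exactly. The method of conditional expectations therefore finds thresholds with $\Phi\le\mathbb E\Phi$ in polynomial time. □

Theorem 1 follows from Lemmas 6–8, because
$$\alpha+\gamma/2\le\psi(\gamma(\Lambda+1))\le\psi(\gamma(\ln V+43\eta)).\qquad□$$

### A.4 Proof of Corollary 5

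Lemma 6(a) gives $\mathrm{LP}(B)\le\mathrm{OPT}(B)$. Set $L+1=\lceil\sqrt{N\ln(2VN)}\rceil$ and $\varepsilon=(L+2)/N$. Then $\varepsilon=O(\sqrt{\ln(2VN)/N})$, so the claim is trivial if $\varepsilon\ge1$.

Otherwise let $y^*$ solve (1), and put $y=(1-\varepsilon)y^*+\varepsilon\mathbf 1$. For this fractional plan, the left side of the constraint in (1) is at most
$$(1-\varepsilon)B+\varepsilon S\le B-(L+1)S.$$

Consider any cover inequality for the capacity $B'=B-LS$, so that $Q=\ell(A,t)-B$. The preceding bound gives $\sum_{j\notin A}f_j(t)y_j\ge Q+(L+1)S$. Apply (2) to the plans $\{j:y_j\ge\theta\}$, use $\min(r,G)\ge rG/S$ for $0\le G\le S$, and integrate over $\theta\in(0,1]$. This yields
$$\sum_j\kappa_jy_j\ge\frac rS\big(Q+(L+1)S\big)\ge Q+Lr.$$

Lemma 8, applied to $B'$, now gives a schedule of capacity $B$. With $\lambda=\gamma(\ln V+43\eta)$, its number of misses is at most
$$(1+\lambda)|y|\le\mathrm{LP}(B)+(\varepsilon+\lambda)n.$$
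Since $L+2<N$, we have $\lambda=O(\sqrt{\ln(2VN)/N})$. □

### A.5 From covering to caching

A *multicover instance* consists of $m$ indexed sets and an integer requirement $r_x\ge1$ for each element $x$. Let $\rho=\sum_xr_x$. A subfamily is a *full cover* if it covers each $x$ at least $r_x$ times. It is an *$L$-deficient cover* if it covers each $x$ at least $r_x-L$ times.

**Lemma 9.** *Given a multicover instance and integers $K,Z\ge1$ and $L\ge0$, one can construct a trace and a capacity $B$, in time polynomial in $m,\rho,K,Z,L$, with the following properties.*

(a) *A full cover with $k$ sets implies $\mathrm{OPT}(B)\le m(kK+2\rho+1)$.*

(b) *A schedule of capacity $B+LS$ with $U<mZ$ misses yields, in polynomial time, an $L$-deficient cover with at most $U/(mK)$ sets.*

*The objects may be given either $K+1$ layers or $Z+(L+1)K$ unit layers.*

*Proof.* Let $P=Z+LK$. Each object has a *base* of size $P$, followed by $K$ *upper* layers of size one. The base is either one layer or $P$ unit layers. There is one object for each set, together with auxiliary objects. Set $B=mS$, where $S=P+K$.

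The trace first requests each set object in full. Then come $m$ rounds, each consisting of a checkpoint for every element followed by a sweep.

- The *checkpoint* for $x$ uses $r_x$ new auxiliary objects and has $Z$ identical passes. A pass requests the bases of these objects and of all set objects whose sets do not contain $x$.
- The *sweep* requests each set object with $1,2,\dots,K$ upper layers, in that order.

(a) At the checkpoint for $x$, evict $r_x$ members of the cover that contain $x$, and use their space for the auxiliary objects. Discard the auxiliary objects after the checkpoint. Each auxiliary object causes one miss, and each eviction of a set object causes at most one later miss in a checkpoint. The sweep has at most $kK$ misses. Including the first $m$ requests gives the bound.

(b) Choose a round with at most $U/m<Z$ misses, and consider the cache states during its checkpoints. Every upper layer of a set object that is absent from such a state causes its own miss in the sweep. So each state lacks fewer than $Z$ of these layers.

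Let $\mathcal F$ consist of the set objects whose base is incomplete in at least one such state. By the prefix property, each causes $K$ misses in the sweep. Hence $|\mathcal F|\le U/(mK)$.

Some pass of the checkpoint for $x$ has no miss. After its first request, all the bases it requests are cached simultaneously. Suppose $i$ set objects have incomplete bases at that moment. They all contain $x$ and belong to $\mathcal F$. The capacity constraint gives
$$mS+(r_x-i)P-Z<mS+LS.$$
Thus $(r_x-i-L)P<Z+LK=P$, and $i\ge r_x-L$. □

### A.6 Hardness of deficient covering

We use the following standard consequence of the PCP theorem and parallel repetition [16, Section 2; 21].

A *label cover* instance is a simple bipartite graph with a map $\phi_{vw}$ from left labels to right labels on each edge $vw$. A labeling satisfies the edge if this map sends the label of $v$ to that of $w$. There is an absolute $c_0>0$ such that, for each fixed $h\ge1$, it is NP-hard to distinguish fully satisfiable instances from those where at most a fraction $2^{-c_0h}$ of the edges can be satisfied. The instances have left degree $3^h$, right degree $5^h$, $7^h$ left labels and $2^h$ right labels.

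**Lemma 10.** *There is an absolute constant $C_1$ with the following property. Fix $L\ge0$ and $\Lambda>0$, and set*
$$\alpha=\psi(\gamma\Lambda),\qquad W=(L+2)(\Lambda+2),\qquad\Delta=e^\Lambda W^{C_1}.$$
*Given $k$ and a multicover instance with $\rho\le k\Delta$, it is NP-hard to distinguish these cases:*

- *There is a full cover with $k$ sets.*
- *Every $L$-deficient cover has more than $\alpha k$ sets.*

*Proof.* ***Parameters.*** Put
$$\beta=\alpha+\gamma,\qquad H=\lceil2(\Lambda+7)/\gamma^2\rceil,\qquad T=H+\lceil\beta H/\gamma\rceil.$$
Take the least $h$ with $q:=5^h\ge T$ and $2^{-c_0h}<\gamma/(2\beta^3T^4)$. Let $\Sigma$ be the set of right labels. All of $\beta,H,T,q,|\Sigma|$ are $W^{O(1)}$.

***The gadget.*** A *selection* is a multiset of at most $\beta T$ pairs $(i,a)\in[T]\times\Sigma$ in which no label occurs with two different indices. A *table* $\pi$ assigns a permutation $\pi_a$ of $[T]$ to each label $a$. Let $Y_r$ count the selected pairs with $\pi_a(i)\le r$, with multiplicity. The table *defeats* the selection if $Y_r=r-L-1$ for some $r\le H$.

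We claim that a uniformly random table defeats any fixed selection with probability at least $e^{-\Lambda-7}$.

Distinct selected pairs have distinct labels. Their entry times $\pi_a(i)$ are therefore independent and uniform on $[T]$. Given the history through time $r<H$, each remaining pair enters at time $r+1$ independently with probability $p=1/(T-r)$.

Let $u=\gamma(\Lambda+6)$ and $c=1-e^{-u}\ge\gamma/2$. For a pair of multiplicity $\omega\ge1$, Jensen's inequality gives $1-p+pe^{-u\omega}\ge(1-pc)^\omega$. Hence
$$\mathbb E\big[e^{-u(Y_{r+1}-Y_r)}\mid\text{history}\big]\ge(1-pc)^{\beta T}\ge\exp\Big(-\frac{c\beta T}{T-H}\Big)\ge e^{-c(\beta+\gamma)}.$$
On the other hand, $u=c\psi(u)\ge c(\alpha+3\gamma)=c(\beta+2\gamma)$. It follows that
$$\exp\big(u(r-Y_r)-\gamma^2r/2\big),\qquad 0\le r\le H,$$
is a submartingale starting at 1.

The integer process $r-Y_r$ rises by at most one per step. Stop it when it reaches $L+1$, or at time $H$. Optional stopping gives
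$$1\le e^{\Lambda+6}\big(\mathbb P(\text{defeat})+e^{-\gamma^2H/2}\big).$$
Since $e^{-\gamma^2H/2}\le e^{-\Lambda-7}$, the claim follows.

There are at most $(T|\Sigma|+1)^{\beta T}$ selections. By a union bound, there is a list of
$$J=\big\lceil e^{\Lambda+7}\big(\beta T\ln(T|\Sigma|+1)+1\big)\big\rceil\le e^\Lambda W^{O(1)}$$
tables such that every selection is defeated by one of them. Fix such a list. It depends only on the constants $L$ and $\Lambda$.

***The instance.*** Take a label cover instance with $k$ left vertices. It has at most $k$ right vertices. Identify the neighbors of each right vertex $w$ with the field $\mathbb F_q$, and fix distinct $\xi_1,\dots,\xi_T\in\mathbb F_q$.

For each $\zeta\in\mathbb F_q$ and $\zeta'\ne0$, form a *tuple* $(w;v_1,\dots,v_T)$ with $v_i=\zeta+\zeta'\xi_i$. Its left vertices are distinct. In a uniformly random tuple, each $v_i$ is a uniform left vertex. Given $w$, any two positions form a uniform ordered pair of distinct neighbors.

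For each tuple, each listed table $\pi$ and each $r\in[H]$, create an element with requirement $r$. For each left vertex $v$ and left label $\sigma$, create a set $F(v,\sigma)$. It contains this element exactly when $v=v_i$ for some $i$ and
$$\pi_a(i)\le r,\qquad\text{where }a=\phi_{vw}(\sigma).$$
Then $\rho\le kq^2JH^2\le k\Delta$ for a suitable absolute $C_1$.

***Completeness.*** Given a satisfying labeling, choose for each left vertex the set of its label. In any tuple, all chosen labels project to the same $a$. Exactly $r$ indices have $\pi_a(i)\le r$, so this is a full cover.

***Soundness.*** Suppose there is an $L$-deficient cover with at most $\alpha k$ sets. It assigns a list of labels to each left vertex. The total list length in a random tuple has mean at most $\alpha T$. By Markov's inequality, it is at most $\beta T$ for at least a fraction $\gamma/\beta$ of the tuples.

For such a tuple, form the multiset of pairs $(i,\phi_{v_iw}(\sigma))$, with $\sigma$ ranging over the list of $v_i$. Its count $Y_r$ under a table $\pi$ is exactly the coverage of the corresponding element. If this multiset were a selection, some element of requirement $r$ would be covered only $r-L-1$ times. So it is not a selection: two different vertices of the tuple have listed labels with the same projection.

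Label each left vertex independently and uniformly from its list, or arbitrarily if the list is empty. These two vertices then agree in projection with probability at least $(\beta T)^{-2}$. Consequently, two distinct random neighbors of a random right vertex agree with probability at least $\gamma/(\beta^3T^4)$.

Label each right vertex by the projection from a random neighbor. The expected fraction of satisfied edges is at least
$$\Big(1-\frac1q\Big)\frac{\gamma}{\beta^3T^4}>2^{-c_0h}.$$
This is impossible for a negative label cover instance. □

### A.7 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Apply Lemma 10 with $\Lambda=\ln V-C\eta+2$. The ratio in the theorem is then at most $\alpha-\gamma$. We have $\alpha/\gamma\le W\le4e^\eta$, so
$$\frac{6\Delta}{V}\cdot\frac\alpha\gamma\le6e^2(4e^\eta)^{C_1+1}e^{-C\eta}\le1$$
for a sufficiently large absolute $C$.

Apply Lemma 9 with a single base layer, $K=V-1\ge V/2$, and $Z=\lceil\alpha\rceil kK+1$. In the first case of Lemma 10,
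$$\mathrm{OPT}(B)\le mkK(1+6\Delta/V)\le mkK(1+\gamma/\alpha).$$
An algorithm with the stated ratio would return at most $(\alpha-\gamma^2/\alpha)mkK$ misses. In the second case, Lemma 9(b) shows that every schedule of capacity $B+LS$ has more than $\alpha mkK$ misses. The algorithm would therefore distinguish the two cases. □

*Proof of Theorem 3.* For every $\varepsilon'>0$, it is NP-hard to approximate set cover on $\nu$ elements within $(1-\varepsilon')\ln\nu$ [15]. Given a set cover instance, make $L+1$ copies of each set and give each element requirement $L+1$. An $L$-deficient cover of the new instance yields an ordinary cover of the original.

For each $k=1,\dots,\nu$, apply Lemma 9 with unit layers and
$$K=\lceil\nu\ln\nu/k\rceil,\qquad Z=\lceil\nu\ln^3\nu\rceil.$$
Then $\ln V=(1+o(1))\ln\nu$. When $k$ is the optimal cover size, there is a full cover with $(L+1)k$ sets. Since $\rho=(L+1)\nu$,
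$$\mathrm{OPT}(B)\le(1+o(1))(L+1)mkK.$$
The assumed algorithm returns at most $(1-\varepsilon+o(1))\,mkK\ln\nu$ misses, which is less than $mZ$ for large $\nu$. Lemma 9(b) then gives a cover with at most $(1-\varepsilon+o(1))k\ln\nu$ sets. Taking the best cover found over all $k$ contradicts [15] unless P = NP. □
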